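\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\tD}{\tilde{D}}

\title{A Short Proof of the Accuracy Bound for\\ Analog Lagrange Coded Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The evaluation of a polynomial over a real-valued dataset by untrusted worker nodes is considered. Analog Lagrange coded computing (ALCC), due to Soleymani, Mahdavifar, and Avestimehr, performs this task with floating-point numbers, and its main theorem bounds the error in the decoded outcome. We give a short, self-contained proof of that theorem. It applies one elementary interpolation inequality twice, first to the encoding polynomial and then to the polynomial that interpolates the rounding errors. No formula for the Lagrange basis, condition-number perturbation bound, or count of monomials is needed. The resulting bound is smaller than the original by a factor of at least $e^D\kappa_{\bB}$, where $D$ is the degree of the evaluated polynomial and $\kappa_{\bB}$ is the condition number of the decoding matrix. The original bound tacitly requires the interpolation radius $\beta$ to be at least $1$. We show that it fails for every $\beta<1$, whereas the general form of our bound holds for all $\beta>0$. A tacit hypothesis in the accompanying privacy bound is also identified.
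\end{abstract}

\begin{IEEEkeywords}
Coded computing, analog coding, polynomial interpolation, rounding errors
\end{IEEEkeywords}

\section{Introduction}

Large computations are routinely handed by a \emph{master} node to a group of \emph{worker} nodes, some of which may be slow or may pool what they see in order to learn the data. Lagrange coded computing \cite{yu} addresses both problems when the task is to evaluate a polynomial. In the spirit of Shamir's secret sharing \cite{shamir}, the master interpolates a polynomial through the data and some random masks, and gives one evaluation of it to each worker. Since that scheme operates over a finite field, real data must be quantized, and overflows can destroy the result.

Soleymani, Mahdavifar, and Avestimehr \cite{alcc} introduced analog Lagrange coded computing (ALCC), which runs over $\mathbb{C}$ with Gaussian masks. Large masks hide the data well, but they also enlarge the rounding errors. The central result of their analysis, \cite[Theorem~4]{alcc}, quantifies this loss of accuracy in terms of the parameters of the protocol. That theorem is the subject of the present paper.

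\subsection{Our contribution}

The encoder and the decoder of ALCC perform the same operation: each knows a polynomial at some points of one circle and evaluates it on another. One inequality, Lemma~\ref{lem}, therefore controls both. At the decoder, we apply it to the error alone, so the coefficients of the polynomial being decoded never enter the argument. This gives the accuracy theorem in a few lines, under the error model of \cite{alcc}, for every polynomial and every set of stragglers. It also removes the factors $e^D$ and $\kappa_{\bB}$ and makes the lower-order term explicit.

The statement in \cite{alcc} does not restrict the radius $\beta$ of the circle that carries the data, although the experiments there use $1.1\le\beta\le2$. We prove the stated bound for all $\beta\ge1$ and show that it is false for each $\beta<1$. Hence every radius for which the theorem is true is covered. For the other radii, the same proof gives a corrected bound.

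\subsection{Related work}

The proof in \cite{alcc} rests on three lemmas and extends the condition-number analysis of analog secret sharing in \cite{analogshamir}. The closest later argument that we know of is due to Sharma, Borah, and Harshan \cite[Theorem~1]{sharma}, who adapt it to more general encoding bases. We compare with both proofs in Section~\ref{sec:compare}. Borah and Harshan \cite{borah} study ALCC with Byzantine workers, and Ramamoorthy and Tang \cite{rt} bound the condition numbers of the Vandermonde matrices that arise with stragglers.

Lemma~\ref{lem} itself is standard linear algebra. Bounding an absolute error by the norm of an inverse matrix is a textbook step \cite{higham}, and singular values are used to study extrapolation from perturbed samples in, e.g., \cite{dt}. Our contribution is the observation that this one inequality can replace all three lemmas of the original proof. For privacy, we follow the maximum-entropy argument that Makkonen and Hollanti \cite{mh} use for analog matrix multiplication, and claim no new method.

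Section~\ref{sec:model} recalls the protocol and its error model. The proof of the accuracy theorem is contained in Section~\ref{sec:proof}, and the remainder of Section~\ref{sec:accuracy} discusses it. Section~\ref{sec:privacy} treats privacy, and Section~\ref{sec:conclusion} closes with some questions.

\section{System Model}\label{sec:model}

We use the setting of \cite{alcc} and write $[k]=\{1,\dots,k\}$. The master holds $\bX_1,\dots,\bX_k\in[-r,r]^{m\times n}$ and wants $f(\bX_1),\dots,f(\bX_k)$. Each entry $f_{gl}$ of the matrix-valued function $f$ is a polynomial of total degree at most $D\ge1$ in the $mn$ input entries, with coefficients of modulus at most $c$. Up to $t\ge1$ workers may collude and up to $s$ may straggle. Put
\[
K=k+t,\qquad \tD=(K-1)D,\qquad N=\tD+s+1,
\]
where $N$ is the number of workers. Given a radius $\beta>0$, define
\[
\beta_j=\beta e^{2\pi\mathrm{i}(j-1)/K}\quad(j\in[K]),\qquad
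\alpha_i=e^{2\pi\mathrm{i}(i-1)/N}\quad(i\in[N]).
\]

To encode, the master draws $m\times n$ noise matrices $\bN_1,\dots,\bN_t$, independently of the data, with i.i.d.\ circularly symmetric complex Gaussian entries of variance $\sigma_n^2/t$. Let $u(z)$ be the matrix-valued polynomial of degree less than $K$ whose values at $\beta_1,\dots,\beta_K$ are $\bX_1,\dots,\bX_k,\bN_1,\dots,\bN_t$. Worker $i$ receives the share $\bY_i=u(\alpha_i)$ and returns $f(\bY_i)$.

To decode, the master takes the answers of a set $A\subseteq[N]$ of $\tD+1$ workers, interpolates them by a polynomial of degree at most $\tD$, and evaluates it at $\beta_j$ for $j\in[k]$. If the answers are exact, the interpolant is $f(u(z))$ and the outcome is $f(\bX_j)$. Let $\lambda_{\min}$ and $\kappa_{\bB}\ge1$ be the smallest singular value and the condition number of the Vandermonde matrix
\[
\bB=[\alpha_i^q]_{i\in A,\ 0\le q\le\tD}.
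\]
The matrix displayed in \cite{alcc} differs from this one by column factors of modulus one, so it has the same singular values. Throughout, $\norm{\cdot}$ is the Euclidean norm.

\begin{remark}\label{rem:model}
The accuracy analysis of \cite{alcc} makes two assumptions, which we adopt. First, the noise is truncated so that its entries have modulus at most $\theta\sigma_n/\sqrt t$, where $\theta>0$. Second, the only error is that of representing the answers with $b_m$ precision bits. That is, for a fixed entry $(g,l)$, the master receives $f_{gl}(\bY_i)+\delta_i$, where
\begin{equation}\label{eq:model}
\norm{(\delta_i)_{i\in A}}\le 2^{-b_m}\norm{(f_{gl}(\bY_i))_{i\in A}}.
\end{equation}
This is \cite[(26)]{alcc}. We write $\Delta f_{gl}^j$ for the modulus of the difference between the decoded value and $f_{gl}(\bX_j)$.
\end{remark}

\section{Accuracy Analysis}\label{sec:accuracy}

Let
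\[
R=kr+t\theta\sigma_n,\qquad \overline\beta=\frac{\beta^{\tD+2}-1}{\beta^2-1},
\]
with $\overline\beta$ defined by continuity at $\beta=1$. The bound of \cite[Theorem~4]{alcc} reads
\begin{equation}\label{eq:original}
\Delta f_{gl}^j\le\overline\beta\,\frac{c(mne)^D}{\lambda_{\min}}\sqrt{\tD+1}\;R^D\kappa_{\bB}\,2^{-b_m}\Bigl(1+O\Bigl(\frac1{\sigma_n}\Bigr)\Bigr).
\end{equation}

\subsection{Analytical results}\label{sec:proof}

For $x\ge0$, let $S_d(x)=\norm{(1,x,\dots,x^d)}$. Our only tool is the following.

\begin{lemma}\label{lem}
Let $z_0,\dots,z_d\in\mathbb{C}$ be distinct, and let $\lambda$ be the smallest singular value of $\bV=[z_i^q]_{0\le i,q\le d}$. For every polynomial $p$ of degree at most $d$ and every $z\in\mathbb{C}$,
\[
|p(z)|\le\frac{S_d(|z|)}{\lambda}\norm{(p(z_0),\dots,p(z_d))}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\ba$ be the coefficient vector of $p$. Then $|p(z)|\le S_d(|z|)\norm{\ba}$ by the Cauchy--Schwarz inequality, and the vector of values $\bV\ba$ has norm at least $\lambda\norm{\ba}$.
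\end{IEEEproof}

Applying the lemma once at each end of the protocol gives the main result.

\begin{theorem}\label{thm:main}
Let $M=\sqrt{kr^2+\theta^2\sigma_n^2}$ and $\rho=S_{K-1}(1/\beta)/\sqrt K$. For every $\beta>0$, every set $A$, every entry $(g,l)$, and every $j\in[k]$,
\begin{equation}\label{eq:general}
\Delta f_{gl}^j\le\frac{S_{\tD}(\beta)}{\lambda_{\min}}\sqrt{\tD+1}\;c\,(1+mn\rho M)^D\,2^{-b_m}.
\end{equation}
In particular, for $\beta\ge1$,
\begin{equation}\label{eq:improved}
\Delta f_{gl}^j\le\overline\beta\,\frac{c(mn)^D}{\lambda_{\min}}\sqrt{\tD+1}\;R^D\,2^{-b_m}\Bigl(1+\frac1{\theta\sigma_n}\Bigr)^D,
\end{equation}
which is \eqref{eq:original} without the factor $e^D\kappa_{\bB}>1$.
\end{theorem}
\begin{IEEEproof}
\emph{Encoding.} Let $p(z)$ be an entry of $u(\beta z)$. Its values at the $K$-th roots of unity are $k$ data entries and $t$ noise entries, so they form a vector of norm at most $M$. The Vandermonde matrix of these roots has orthogonal columns of norm $\sqrt K$, so $\lambda=\sqrt K$. Lemma~\ref{lem} at $z=\alpha_i/\beta$ shows that every entry $y_{ab}$ of $\bY_i$ satisfies $|y_{ab}|\le\rho M$.

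\emph{Computation.} Every monomial of degree at most $D$ in the $|y_{ab}|$ occurs in the expansion of $(1+\sum_{a,b}|y_{ab}|)^D$ with coefficient at least $1$. Hence
\begin{equation}\label{eq:answers}
|f_{gl}(\bY_i)|\le c\,(1+mn\rho M)^D.
\end{equation}

\emph{Decoding.} Let $E(z)$ be the master's interpolant for the entry $(g,l)$ minus $f_{gl}(u(z))$. It has degree at most $\tD$, and $E(\alpha_i)=\delta_i$ for $i\in A$. Lemma~\ref{lem} at $z=\beta_j$ gives
\[
\Delta f_{gl}^j=|E(\beta_j)|\le\frac{S_{\tD}(\beta)}{\lambda_{\min}}\norm{(\delta_i)_{i\in A}}.
\]
Together with \eqref{eq:model} and \eqref{eq:answers}, this is \eqref{eq:general}.

It remains to match the constants. If $\beta\ge1$, then $\rho\le1$. Since $\theta\sigma_n\le M\le R$, we get $1+mn\rho M\le mnR\,(1+\frac{1}{\theta\sigma_n})$. Also $S_{\tD}(\beta)\le\overline\beta$, because
\begin{equation}\label{eq:square}
\overline\beta^{\,2}-S_{\tD}(\beta)^2
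=\Bigl(\frac{\beta^{\tD+2}-1}{\beta^2-1}\Bigr)^2-\frac{\beta^{2\tD+2}-1}{\beta^2-1}
=\Bigl(\frac{\beta^{\tD+1}-\beta}{\beta^2-1}\Bigr)^2\ge0,
\end{equation}
the case $\beta=1$ following by continuity. This gives \eqref{eq:improved}.
\end{IEEEproof}

The function $f$ enters only through its degree and \eqref{eq:answers}, so any sparsity of $f$ carries over to the bound.

\begin{corollary}
Suppose that $\beta\ge1$ and that $f_{gl}$ has at most $\mu\ge1$ monomials of degree $D$. Then
\[
\Delta f_{gl}^j\le\overline\beta\,\frac{c\mu}{\lambda_{\min}}\sqrt{\tD+1}\;R^D\,2^{-b_m}\Bigl(1+O\Bigl(\frac1{\sigma_n}\Bigr)\Bigr).
\]
\end{corollary}
\begin{IEEEproof}
Treat the monomials of degree $D$ separately, which replaces the right side of \eqref{eq:answers} by $c\mu R^D+c(1+mnR)^{D-1}$.
\end{IEEEproof}

The bound of \cite[Corollary~5]{alcc} is derived there from the count $\mu=\max(m,n)^D$. Whenever that count applies, as it does for $f(\bX)=\bX\bX^{\mathrm T}$, we obtain the same bound without $\kappa_{\bB}$.

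\begin{remark}
One may instead truncate the real and imaginary parts of the noise separately at $\theta\sigma_n/\sqrt t$. Then $M$ grows by a factor of at most $\sqrt2<e$, so \eqref{eq:original} still follows for $\beta\ge1$.
\end{remark}

\subsection{Comparison with earlier proofs}\label{sec:compare}

The argument above is shorter than that of \cite{alcc} at each of the three stages.
\begin{enumerate}
\item To bound the shares, \cite[Lemmas~1 and~2]{alcc} derive a closed form for the Lagrange basis and then express the coefficients of $u$ as a discrete Fourier transform. Here neither is computed.
\item To bound the answers, \cite{alcc} counts the monomials of top degree, estimates a binomial coefficient, and treats the other degrees asymptotically. Inequality \eqref{eq:answers} handles all degrees at once and does not lose $e^D$.
\item To bound the decoding error, \cite[Lemma~3]{alcc} invokes the perturbation bound for the \emph{relative} error in the coefficients of $f(u(z))$. A further estimate of those coefficients is then needed to return to an absolute error. This detour is the source of $\kappa_{\bB}$, and working with $E$ avoids it.
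\end{enumerate}
The last saving matters with stragglers, where the estimate that \cite{alcc} draws from \cite{rt} for $\kappa_{\bB}$ is of order $N^{s+6}$. Identity \eqref{eq:square} also repairs a small slip: \cite[(30)]{alcc} equates $S_{\tD}(\beta)^2$ with $\overline\beta$, whereas what is true, and needed, is $S_{\tD}(\beta)\le\overline\beta$.

The proof of \cite[Theorem~1]{sharma} has the correct value of $S_{\tD}(\beta)^2$. It keeps the binomial count and the estimate of the coefficients, and takes the relative perturbation bound as an assumption. It bounds the shares by a maximum of sums of basis polynomials, which is left unevaluated, so a further argument is needed to reach the closed form \eqref{eq:original}. Its bound carries the factor $(D+1)e^D\kappa_{\bB}$.

\subsection{The range of the radius}

In passing from (34) to (35), the proof in \cite{alcc} drops the factors $\beta^{-q}$ in the coefficients of $u$. This is harmless for $\beta\ge1$. The next result, which is not needed for Theorem~\ref{thm:main}, shows that no proof can go beyond that range.

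\begin{theorem}\label{thm:range}
For every $0<\beta<1$, there are parameters for which \eqref{eq:original} fails under the assumptions of Remark~\ref{rem:model}, whatever the constant in its $O(1/\sigma_n)$ term.
\end{theorem}
\begin{IEEEproof}
Take $f(x)=x$, $t=D=m=n=c=1$, and $s=0$. Then $N=K=k+1$, $\lambda_{\min}=\sqrt K$, $\kappa_{\bB}=1$, and $\overline\beta\le1/(1-\beta^2)$. Put $\nu=\theta\sigma_n$. For fixed $k$ and $\sigma_n\to\infty$, the right side of \eqref{eq:original} is at most
\begin{equation}\label{eq:claimed}
\Bigl(\frac{e}{1-\beta^2}+o(1)\Bigr)\nu\,2^{-b_m}.
\end{equation}
Let the data be zero and the noise be $\nu$. Checking the values at the $\beta_j$ shows that $u(z)=\frac\nu K\sum_{q=0}^k(z/\beta_K)^q$, whose leading coefficient $a$ has modulus $\nu/(K\beta^k)$. The errors $\delta_i=2^{-b_m}\alpha_iu(\alpha_i)$ satisfy \eqref{eq:model}, even worker by worker. Their interpolant of degree at most $k$ is
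\[
E(z)=2^{-b_m}\bigl(zu(z)-a(z^K-1)\bigr).
\]
As $u(\beta_1)=0$, the error in the first outcome is
\[
|E(\beta_1)|=\frac{1-\beta^K}{K\beta^k}\,\nu\,2^{-b_m}.
\]
The fraction tends to infinity with $k$. For a large fixed $k$, the error therefore exceeds \eqref{eq:claimed} for all large $\sigma_n$.
\end{IEEEproof}

For small $\beta$, ordinary rounding already produces a failure.

\begin{example}
In the setting of the last proof, let $k=1$, $b_m\ge3$, and $\beta=2^{-b_m-3}$, and let $\nu$ be a power of two. The exact answers are $-\frac{\nu}{2\beta}(1-\beta)$ at $z=1$ and $\frac{\nu}{2\beta}(1+\beta)$ at $z=-1$. Rounding to the nearest floating-point number gives $-\frac\nu{2\beta}$ and $\frac\nu{2\beta}$. The master interpolates $-\nu z/(2\beta)$ and outputs $-\nu/2$ in place of $0$. For large $\nu$, the error $\nu/2$ exceeds \eqref{eq:claimed}.
\end{example}

\section{Privacy Analysis}\label{sec:privacy}

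For completeness, we record the form in which the companion bound \cite[Theorem~6]{alcc} holds. As in that theorem, the noise is now untruncated. We assume $\beta\ne1$, so that no $\alpha_i$ equals a $\beta_j$.

Fix a matrix position and a set $T$ of $t$ workers. Let $X\in[-r,r]^k$, $G\in\mathbb{C}^t$, and $Y_T\in\mathbb{C}^t$ collect the entries in that position of the data, the noise, and the shares held by $T$. Let $l_1,\dots,l_K$ be the Lagrange basis for $\beta_1,\dots,\beta_K$. Then
\[
Y_T=\bL_TX+\tilde\bL_TG,\qquad
\bL_T=[l_j(\alpha_i)]_{i\in T,\,j\le k},\quad
\tilde\bL_T=[l_j(\alpha_i)]_{i\in T,\,j>k}.
\]
The matrix $\tilde\bL_T$ is invertible, since a nonzero kernel vector would give a nonzero polynomial of degree less than $K$ vanishing at the $K$ points $\beta_1,\dots,\beta_k$ and $\alpha_i$, $i\in T$. With $\bSig_T=\bL_T\bL_T^H$ and $\tilde\bSig_T=\tilde\bL_T\tilde\bL_T^H$, define
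\[
C_T(P)=\log_2\det\Bigl(\bI_t+\frac{Pt}{\sigma_n^2}\tilde\bSig_T^{-1}\bSig_T\Bigr).
\]
The assertion in \cite{alcc} is that $\max_TI(X;Y_T)\le\max_TC_T(r^2)$ for every density of $X$.

\begin{theorem}\label{thm:privacy}
If the entries of $X$ are uncorrelated, then $I(X;Y_T)\le C_T(r^2)$. For arbitrary $X$, we have $I(X;Y_T)\le C_T(kr^2)$.
\end{theorem}
\begin{IEEEproof}
We have $\operatorname{Cov}(X)\preceq P\bI_k$, with $P=r^2$ in the first case and, by taking the trace, $P=kr^2$ in the second. Hence $\operatorname{Cov}(Y_T)\preceq P\bSig_T+\frac{\sigma_n^2}{t}\tilde\bSig_T$. A complex random vector with a density and nonsingular covariance $\boldsymbol{Q}$ has differential entropy at most $\log_2\det(\pi e\boldsymbol{Q})$, with equality for a circularly symmetric Gaussian \cite[Theorem~2]{nm}. Thus
\[
I(X;Y_T)=h(Y_T)-h(\tilde\bL_TG)
\le\log_2\frac{\det\bigl(P\bSig_T+\frac{\sigma_n^2}{t}\tilde\bSig_T\bigr)}{\det\bigl(\frac{\sigma_n^2}{t}\tilde\bSig_T\bigr)}=C_T(P).
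\]
\end{IEEEproof}

\begin{remark}
The factor $k$ cannot be reduced in general, so the assertion in \cite{alcc} fails for correlated data. The cause is the known gain from correlated inputs under per-antenna power constraints \cite{vu}. To verify this, let $t=1$ and $h_{ij}=l_j(\alpha_i)/l_K(\alpha_i)$. As $\beta\to\infty$, each $l_j(\alpha_i)$ tends to $l_j(0)$, which is $1/K$ by symmetry, so $h_{ij}\to1$. Worker $1$ can compute $Z+\operatorname{Re}G$, where $Z=\sum_{j\le k}X_j\operatorname{Re}h_{1j}$. For a real $Z$ of finite variance and an independent standard Gaussian $U$, one has $I(Z;\sqrt\tau Z+U)=\frac\tau2\operatorname{Var}(Z)+o(\tau)$ nats as $\tau\to0$ \cite{gsv}. Take $\tau=2/\sigma_n^2$ and use data processing. In nats, we get
\[
I(X;Y_{\{1\}})\ge\frac{\operatorname{Var}(Z)+o(1)}{\sigma_n^2},
\qquad\text{while}\qquad
\max_TC_T(P)\le\frac{P}{\sigma_n^2}\max_i\sum_{j\le k}|h_{ij}|^2.
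\]
Choose $\beta$ large, and choose a symmetric density for $X$ concentrated near $\pm(r,\dots,r)$. Then $\operatorname{Var}(Z)$ is arbitrarily close to $k^2r^2$ and the last maximum is arbitrarily close to $k$. So for any $P<kr^2$, the bound $\max_TC_T(P)$ is violated once $\sigma_n$ is large.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The accuracy theorem for ALCC follows from one interpolation inequality, applied to the encoding polynomial and to the error polynomial. This proof improves the bound by the factor $e^D\kappa_{\bB}$ for $\beta\ge1$, which is exactly the range of radii in which the original bound is valid, and it supplies a corrected bound for $\beta<1$.

Two directions seem worth pursuing. Like \cite{alcc}, we account only for errors in the returned answers, and an analysis of every rounding inside the encoder, the workers, and the decoder would be closer to practice. In addition, Lemma~\ref{lem} holds for arbitrary nodes, so it may help in comparing other placements of the points $\alpha_i$ and $\beta_j$ at a fixed level of privacy.

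\end{document}
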